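# Depth and Noise Together Can Trap ReLU Policy Gradient on Scalar LQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rodriguez-Gil and Uribe proved that policy gradient on a wide, bias-free, one-hidden-layer ReLU controller stays stabilizing and converges to the optimum of deterministic scalar discounted LQR. We determine which of these guarantees survive more hidden layers and zero-mean process noise. We keep exact gradients, small steps, and their lazy initialization, extended to any depth. For every depth of at least two hidden layers, we construct a noisy scalar problem on which training converges to a stationary point whose cost exceeds the optimum by any prescribed factor. This happens at every sufficiently large width, with probability exponentially close to one. Both ingredients are needed. Without noise, every depth converges geometrically to the optimum, and one hidden layer does so under any i.i.d. atomless noise of zero mean and finite variance. Either ingredient alone, however, can make training pass through unstable controllers. The positive result under noise rests on a gradient-dominance inequality on a box of gains, and our construction shows that this box cannot be enlarged by any fixed factor.

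## I. INTRODUCTION

Policy gradient solves the linear-quadratic regulator (LQR) when the policy is a linear gain [3]. A structural reason is that linear policies are closed under policy improvement [4]. A neural parameterization changes both the set of policies and the metric in which the gradient is taken, so this explanation no longer applies directly.

Rodriguez-Gil and Uribe [1] analyzed both changes for a scalar plant and a residual bias-free ReLU controller with one hidden layer. Such a controller has one gain on each half-line, and training preconditions the two gains by a diagonal matrix. With a large hidden layer and a small output layer, they prove stability at every iteration and geometric convergence, at a rate independent of the width. Their sequel [2] treats homogeneous constraints and the whole finite-cost domain, again with one hidden layer and no noise. Deeper networks and noisy learning are among the extensions left open in [1].

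Both extensions look harmless. A bias-free scalar ReLU network of any depth still has only two gains. Zero-mean additive noise leaves the optimal gain unchanged and only rescales the cost of linear policies. *We show that the two extensions together destroy global convergence, and that each one alone destroys the stability guarantee.*

The closest earlier counterexample is due to Chen and Agazzi [5]. They create a spurious local minimum in scalar LQR by adding a hand-designed feature with narrow tents, and they start training at that minimum. Spurious minima also occur in gain-scheduled LQR with two plants [6]. Policy-gradient flows can reach the stability boundary in planar LQR with a rank-one initial covariance [7], and in LQ games, where the outcome depends on the metric [8]. Our example has one controllable scalar plant and a fully connected network, randomly initialized around a stabilizing linear gain. Training finds the bad region by itself, while a shallow network with the same policy class reaches the optimum on the same problem.

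The mechanism is visible in the closed-loop slopes $\mathbf z=(z_1,z_2)$ on the two half-lines. Let $F$ be the normalized cost gap. Up to a small relative error, a network with $L$ hidden layers performs the update

$$
\mathbf z_{k+1}=\mathbf z_k-\tau\begin{bmatrix}1&-\rho_L\\-\rho_L&1\end{bmatrix}\nabla F(\mathbf z_k),\qquad \rho_1=0,\qquad \rho_L\ge \frac1\pi\ \ (L\ge2).
$$

With depth, improving one slope drags the other, possibly out of $[-1,1]$. With noise, a well of $F$ can lie just outside that interval. Our contributions, all in the training regime of Definition 1, are:

- For every $L\ge2$, we construct a noisy scalar problem on which training converges to an arbitrarily suboptimal controller (Theorem 1).
- We prove geometric convergence when either the noise or the extra depth is removed (Theorem 2). The main tool is gradient dominance under noise (Proposition 1), proved without closure under policy improvement, on a box of optimal size (Corollary 1).
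- We show that depth alone, or Gaussian noise alone, can destabilize the iterates (Theorem 3).

| | No noise | Zero-mean noise |
|---|---|---|
| $L=1$ | stable and convergent [1] | convergent, may lose stability |
| $L\ge2$ | convergent, may lose stability | may converge to a suboptimal controller |

Section II states the results. Section III studies the cost as a function of the slopes, and Section IV derives the dynamics induced by the weights. Sections V and VI prove the theorems.

## II. PROBLEM FORMULATION AND MAIN RESULTS

Consider the scalar problem

$$
x_{t+1}=ax_t+bu_t+\xi_t,\qquad \mathcal J=\mathbb E\sum_{t\ge0}\gamma^t(qx_t^2+ru_t^2),
$$

with $q,r>0$ and $\gamma\in(0,1)$. Let $P^\star>0$, $R^\star$ and $K^\star$ be given by

$$
P^\star=q+\frac{\gamma a^2rP^\star}{R^\star},\qquad R^\star=r+\gamma b^2P^\star,\qquad K^\star=-\frac{\gamma abP^\star}{R^\star}.
$$

Write $\mathcal X_1=[0,\infty)$, $\mathcal X_2=(-\infty,0)$ and $x_\pm=\max\{\pm x,0\}$. The first two assumptions are those of [1].

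**Assumption 1.** We have $b\ne0$ and $|a+bK^\star|<1$, and a baseline gain $K_0$ with $|a+bK_0|<1$ is given.

**Assumption 2.** The moments $\sigma_i^2=\mathbb E[x_0^2\mathbf 1_{\{x_0\in\mathcal X_i\}}]$ are finite and positive. We set $\underline\sigma^2=\min_i\sigma_i^2$.

**Assumption 3.** The $\xi_t$ are i.i.d. and independent of $x_0$, with mean zero and variance $\nu^2<\infty$. They are either identically zero or atomless.

The optimal policy is $u=K^\star x$, and we denote its cost by $\mathcal J^\star$. The controller has $L$ hidden layers of width $m$:

$$
\mu_\theta(x)=K_0x+\mathbf v^\top\big(W_L(\cdots(W_1x)_+\cdots)_+\big)_+ .
$$

Here $W_1\in\mathbb R^{m\times1}$, $W_2,\dots,W_L\in\mathbb R^{m\times m}$ and $\mathbf v\in\mathbb R^m$. By homogeneity, $\mu_\theta(x)=K_{i,\theta}x$ on $\mathcal X_i$, and we write $\mathbf K_\theta=(K_{1,\theta},K_{2,\theta})$. All entries are initialized independently, and all layers are trained:

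$$
(W_l)_{ij}\sim\mathcal N(0,\beta/m),\qquad v_j\sim\mathcal N(0,\beta^{-2L}/m),\qquad \theta_{k+1}=\theta_k-\eta\nabla_\theta\mathcal J(\mathbf K_{\theta_k}).\tag{1}
$$

The exact gradient $\nabla_{\mathbf K}\mathcal J$ is backpropagated, with ReLU derivative $0$ at $0$. For $L=1$ this is the scheme of [1], whose step-size bound is of order $1/\beta$.

The closed-loop slopes are $z_i=a+bK_i$. We call a controller *stabilizing* if its noise-free closed loop is asymptotically stable. This holds exactly when $\mathbf z$ lies in

$$
\mathcal S=\{z_1<1,\ z_2<1,\ z_1z_2<1\}.
$$

**Definition 1.** Fix a problem and a depth $L$. A property of the iterates (1) holds *in the lazy regime* if there are $\beta_0,m_0,\eta_0,C_0>0$ such that it holds with probability at least $1-e^{-C_0m}$ whenever $\beta\ge\beta_0$, $m\ge m_0$ and $0<\eta\le\eta_0\beta^{-L}$.

**Theorem 1 (Depth and noise).** *For every $L\ge2$ and $\Lambda>1$ there is a problem satisfying Assumptions 1–3, with a two-valued initial state and noise that is a mixture of two Gaussians, on which the following hold in the lazy regime:*

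1. *every iterate is stabilizing;*
2. *the gains converge to a stationary point of $\mathbf K\mapsto\mathcal J(\mathbf K)$;*
3. *$\mathcal J(\mathbf K_{\theta_k})\ge\Lambda\mathcal J^\star$ for every $k\ge0$.*

**Theorem 2 (Convergence with one ingredient).** *Let Assumptions 1–3 hold, and suppose that $L=1$ or $\xi_t\equiv0$. There is $\alpha>0$, independent of $\beta$, $m$ and $\eta$, such that in the lazy regime the gaps $\Delta_k=\mathcal J(\mathbf K_{\theta_k})-\mathcal J^\star$ satisfy, for every $k\ge0$,*

$$
R^\star\underline\sigma^2\,\|\mathbf K_{\theta_k}-(K^\star,K^\star)\|^2\le\Delta_k\le(1-\alpha\eta\beta^L)^k\Delta_0 .
$$

**Theorem 3 (Instability with one ingredient).** *In each of the following cases there is a problem satisfying Assumptions 1–3 on which, in the lazy regime, some iterate is not stabilizing: (i) any fixed $L\ge2$, with no noise; (ii) $L=1$, with standard Gaussian noise.*

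**Remark 1.** The problem in Theorem 1 depends on $L$ and $\Lambda$, but not on $m$, $\beta$ or $\eta$. It is a worst-case example: the discount factor and the optimal slope are close to one, the noise is strongly skewed, and the initial state is occasionally very large. We do not claim that Gaussian noise produces a trap, and we do not treat initializations other than (1). Unlike those of [1], our constants $\beta_0,\eta_0,\alpha$ are not explicit.

## III. CONTROLLER-LEVEL LANDSCAPE

Put $z^\star=a+bK^\star$, $z_{\rm b}=a+bK_0$, $\mathbf z^\star=(z^\star,z^\star)$ and $\mathbf z_{\rm b}=(z_{\rm b},z_{\rm b})$. The closed loop is $x_{t+1}=z_{i(t)}x_t+\xi_t$, where $x_t\in\mathcal X_{i(t)}$. Define

$$
d_i(\mathbf z)=\sum_{t\ge0}\gamma^t\,\mathbb E[x_t^2\mathbf 1_{\{i(t)=i\}}],\qquad F(\mathbf z)=\sum_{i=1}^2(z_i-z^\star)^2d_i(\mathbf z),\qquad \Gamma=\mathbb Ex_0^2+\frac{\gamma\nu^2}{1-\gamma}.
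$$

Let $\mathcal B=(-\gamma^{-1/2},\gamma^{-1/2})^2$. This box contains every safe set used in [1]. For $|s|<\gamma^{-1/2}$, set

$$
\psi(s)=\frac{(s-z^\star)^2}{1-\gamma s^2},\qquad\text{so that}\qquad \psi'(s)=\frac{2(s-z^\star)(1-\gamma sz^\star)}{(1-\gamma s^2)^2}.
$$

Thus $\psi$ decreases to the left of $z^\star$ and increases to its right. Lemmas 1 and 2 hold for any $x_0$ with a finite second moment.

**Lemma 1.** *If $d_1+d_2<\infty$, then*

$$
\mathcal J=P^\star\Gamma+\frac{R^\star}{b^2}F,\qquad \sum_{i=1}^2(1-\gamma z_i^2)d_i=\Gamma .\tag{2}
$$

*In particular $\mathcal J^\star=P^\star\Gamma$. If also $\{i,j\}=\{1,2\}$ and $|z_j|<\gamma^{-1/2}$, then*

$$
F=\Gamma\psi(z_j)+\big[(z_i-z^\star)^2-\psi(z_j)(1-\gamma z_i^2)\big]d_i .\tag{3}
$$

*Proof.* The Riccati equation and Assumption 3 give

$$
qx^2+ru^2+\gamma P^\star(ax+bu)^2=P^\star x^2+R^\star(u-K^\star x)^2,\qquad \mathbb Ex_{t+1}^2=\mathbb E[z_{i(t)}^2x_t^2]+\nu^2 .
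$$

Summing along the trajectory with weights $\gamma^t$ gives (2). Eliminating $d_j$ with the second identity in (2) gives (3). ∎

The function $F$ depends only on $\gamma$, $z^\star$ and the laws of $x_0$ and $\xi_t$. Any $z^\star,z_{\rm b}\in(-1,1)$ are realized by

$$
b=r=1,\qquad a=(1+\gamma P)z^\star,\qquad q=P(1-\gamma az^\star),\qquad K_0=z_{\rm b}-a\tag{4}
$$

for every sufficiently small $P>0$, and then $P^\star=P$. We therefore specify examples through $F$. We also use $z^\star=1$ as an auxiliary value in the definitions of $F$ and $\psi$.

Let $V_x$ denote $F$ for the initial state $x_0=x$. Let $H$ denote $F$ for $x_0=1$ and no noise. As in [1, Lemma 1],

$$
H(\mathbf z)=\begin{bmatrix}1&0\end{bmatrix}\left(I-\gamma\begin{bmatrix}(z_1)_+^2&(z_1)_-^2\\(z_2)_-^2&(z_2)_+^2\end{bmatrix}\right)^{-1}\begin{bmatrix}(z_1-z^\star)^2\\(z_2-z^\star)^2\end{bmatrix}.\tag{5}
$$

For $z_1\ge0$ this equals $\psi(z_1)$. On $\mathcal S$ the formula also makes sense at $\gamma=1$, and $\nabla H$ is locally Lipschitz jointly in $(\mathbf z,\gamma,z^\star)$.

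The noise in Theorem 1 will be

$$
\xi_t=-1+\chi_t/p+pZ_t,\qquad \chi_t\sim\operatorname{Bernoulli}(p),\quad Z_t\sim\mathcal N(0,1),\tag{6}
$$

where $p\in(0,1)$ and all variables are independent. It satisfies Assumption 3. Let $\mathcal Q=(0,1)\times(-\infty,0)\subset\mathcal S$.

**Lemma 2.** *(i) The functions $d_1,d_2$ are $C^1$ on $\mathcal B$, with*

$$
\partial_jd_i=2\sum_{t\ge0}\gamma^t\,\mathbb E[x_ty_t\mathbf 1_{\{i(t)=i\}}],\qquad y_0=0,\quad y_{t+1}=z_{i(t)}y_t+x_t\mathbf 1_{\{i(t)=j\}} .\tag{7}
$$

*Moreover, $X^{-2}V_X\to H$ in $C^1$ on compact subsets of $\mathcal B$ as $X\to+\infty$.*

*(ii) For the noise (6), each $V_x$ is real analytic on $\mathcal S$, and $X^{-2}V_X\to H$ in $C^1$ on compact subsets of $\mathcal Q$.*

*Proof.* (i) Multiply the noise by a parameter $s\in[0,1]$, and restrict to $\max_i|z_i|\le\kappa<\gamma^{-1/2}$. Define

$$
\bar x_0=|x_0|,\quad \bar x_{t+1}=\kappa\bar x_t+|\xi_t|,\qquad \bar y_0=0,\quad \bar y_{t+1}=\kappa\bar y_t+\bar x_t .
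$$

Then $|x_t|\le\bar x_t$, $|y_t|\le\bar y_t$, and $x_t$ is $\bar y_t$-Lipschitz in $\mathbf z$. Also $\sum_t\gamma^t\mathbb E[\bar x_t^2+\bar y_t^2]<\infty$.

Fix $(\mathbf z,s)$ and $t\ge1$. By Assumption 3, almost surely either $x_1,\dots,x_t$ are all nonzero or $x_t=0$. In the first case the signs are locally constant in $(\mathbf z,s)$. In the second, $x_t^2\mathbf 1_{\{i(t)=i\}}$ has derivative zero, and $x_ty_t$ tends to zero as the parameters approach $(\mathbf z,s)$. In both cases the derivative is $2x_ty_t\mathbf 1_{\{i(t)=i\}}$, and this expression is continuous at $(\mathbf z,s)$.

Dominated convergence gives (7), together with joint continuity of $d_i$ and $\nabla d_i$ in $(\mathbf z,s)$. The limit follows because $X^{-2}V_X$ is $F$ for $x_0=1$ and $s=1/X$.

(ii) For $\mathbf z\in\mathcal S$, the noise-free closed loop contracts some function $c_1x_++c_2x_-$ with $c_1,c_2>0$. If both slopes are negative, take $c_i=|z_i|^{1/2}$. Otherwise take $c_i=1$ for a nonnegative slope and $c_i$ large for a negative one. This function is subadditive, so Young's convolution inequality gives, locally uniformly in $\mathbf z$,

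$$
\sum_{n\le t}x_n^2\le C\Big(x_0^2+\sum_{n<t}\xi_n^2\Big).\tag{8}
$$

Replacing $\mathbf z$ by $\mathbf z+\mathbf w$ amounts to shifting each $Z_n$ by $w_{i(n)}x_n/p$. Hence, with expectations taken under $\mathbf z$,

$$
d_i(\mathbf z+\mathbf w)=\sum_{t\ge0}\gamma^t\,\mathbb E\Big[x_t^2\mathbf 1_{\{i(t)=i\}}\exp\sum_{n<t}\Big(\frac{w_{i(n)}x_nZ_n}{p}-\frac{w_{i(n)}^2x_n^2}{2p^2}\Big)\Big].\tag{9}
$$

For complex $\mathbf w$ with $\|\mathbf w\|\le\epsilon\le1$, (8) bounds the modulus of the exponent by $C\epsilon(x_0^2+t+\sum_{n<t}Z_n^2)$. For small $\epsilon$, the $t$-th expectation is therefore holomorphic in $\mathbf w$ and bounded by $C(1+t)\kappa_\epsilon^t$, where $\kappa_\epsilon\to1$ as $\epsilon\to0$. The series converges uniformly once $\gamma\kappa_\epsilon<1$. This proves analyticity.

Now let $\mathbf z\in\mathcal Q$ and $x_0=X>0$. Since $z_{i(t)}x_t\ge0$, we have $(x_{t+1})_-\le(\xi_t)_-$, so $d_2=O(1)$ as $X\to\infty$. Differentiating (9) at $\mathbf w=0$ and using Cauchy–Schwarz and (8),

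$$
|\partial_jd_2|\le\sum_{t\ge1}\frac{\gamma^t}{p}(\mathbb E\xi_0^4)^{1/2}\Big(\sum_{n<t}\mathbb Ex_n^2\Big)^{1/2}=O(X).
$$

By (3), $V_X=X^2\psi(z_1)+O(X)$ in $C^1$, locally uniformly on $\mathcal Q$. ∎

The proof of gradient dominance in [1] uses that the value function is quadratic on each half-line, which fails in general under noise. We use instead a small-gain estimate for the dependence of $d_i$ on its own slope.

**Lemma 3.** *Let Assumptions 2 and 3 hold, and let $\mathbf z\in\mathcal B$. For each $i$ there is $\omega\in[-1,1]$ with*

$$
(1-\gamma z_i^2)\,\partial_id_i=2d_i\,(\gamma z_i+\sqrt\gamma\,\omega).
$$

*Proof.* Take $j=i$ in (7). Put $c=\sqrt\gamma z_i$, $\hat x_t=\gamma^{t/2}x_t$ and $\hat y_t=\gamma^{(t-1)/2}y_t$. Use the semi-inner product $\langle f,g\rangle=\mathbb E\sum_tf_tg_t\mathbf 1_{\{i(t)=i\}}$. Then $\|\hat x\|^2=d_i>0$ and $\partial_id_i=2\sqrt\gamma\langle\hat x,\hat y\rangle$.

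The sequence $\hat y$ vanishes at the first visit to $\mathcal X_i$. At each visit, $\hat y_{t+1}=c\hat y_t+\hat x_t$. Between visits it is multiplied by factors of modulus less than one. Therefore

$$
\|\hat y\|\le\|c\hat y+\hat x\|.
$$

Let $\vartheta=\langle\hat x,\hat y\rangle/d_i$. Squaring and using $\|\hat y\|^2\ge\vartheta^2d_i$ gives $(1-c^2)\vartheta^2-2c\vartheta\le1$. Equivalently, $\omega=(1-c^2)\vartheta-c$ satisfies $\omega^2\le1$. ∎

**Proposition 1 (Gradient dominance under noise).** *Let Assumptions 1–3 hold, let $\mathbf z\in\mathcal B$, and let $i$ maximize $\psi(z_i)$. Then*

$$
(z_i-z^\star)\,\partial_iF\ge2d_i\,\psi(z_i)\,(1-\sqrt\gamma|z_i|)(1-\sqrt\gamma|z^\star|),\tag{10}
$$

*and consequently*

$$
\|\nabla F\|^2\ge\frac{2\underline\sigma^4}{\Gamma}(1-\sqrt\gamma|z_i|)(1-\sqrt\gamma|z^\star|)^2\,F .\tag{11}
$$

*In particular, $\mathbf z^\star$ is the only stationary point in $\mathcal B$.*

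*Proof.* Let $j$ be the other index, and write $\psi_i=\psi(z_i)$, $\psi_j=\psi(z_j)$ and $\delta=z_i-z^\star$. Differentiating (3) and applying Lemma 3,

$$
\begin{aligned}
\partial_iF&=2d_i(\delta+\gamma z_i\psi_j)+(\psi_i-\psi_j)(1-\gamma z_i^2)\partial_id_i\\
&=2d_i\big[\delta+\gamma z_i\psi_i+\sqrt\gamma\,\omega(\psi_i-\psi_j)\big].
\end{aligned}
$$

Put $c=\sqrt\gamma z_i$ and $c^\star=\sqrt\gamma z^\star$. We have $\delta(\delta+\gamma z_i\psi_i)=\psi_i(1-cc^\star)$ and $0\le\psi_i-\psi_j\le\psi_i$. Hence

$$
\delta\,\partial_iF\ge2d_i\psi_i\big(1-cc^\star-|c-c^\star|\big).
$$

The last factor equals $\min\{(1-c)(1+c^\star),(1+c)(1-c^\star)\}$, which proves (10).

By (2), $F=\sum_l\psi(z_l)(1-\gamma z_l^2)d_l\le\Gamma\psi_i$. If $\delta=0$, then $F=0$ and (11) is trivial. Otherwise, square (10) and divide by $\delta^2=(1-c^2)\psi_i$. Then (11) follows from $d_i\ge\underline\sigma^2$ and $1+|c|\le2$. ∎

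Inequality (10) says that the negative gradient always improves the worse slope. A diagonal preconditioner preserves this property, but a non-diagonal one need not.

## IV. WEIGHT-SPACE GEOMETRY AND INDUCED TRAINING DYNAMICS

This section is a lazy-training argument [9], [10] with the arc-cosine kernel [11], [12]. Define

$$
\rho_1=0,\qquad \rho_{l+1}=\frac{\sqrt{1-\rho_l^2}+(\pi-\arccos\rho_l)\rho_l}{\pi}.
$$

This map is strictly increasing and sends $0$ to $1/\pi$ and $1$ to $1$. Thus $\rho_L\in[1/\pi,1)$ for $L\ge2$. We write

$$
\rho=\rho_L,\qquad D=\begin{bmatrix}1&-\rho\\-\rho&1\end{bmatrix},\qquad \lambda=1-\rho,\qquad \tau=R^\star\eta(\beta/2)^L .
$$

Rescale the weights by $\bar W_l=\beta^{-1/2}W_l$ and $\bar{\mathbf v}=\beta^{L/2}\mathbf v$. Let $\phi(x)$ be the last hidden layer computed with the $\bar W_l$, and set $\Phi=[\phi(1),-\phi(-1)]\in\mathbb R^{m\times2}$. Then

$$
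\mathbf z=\mathbf z_{\rm b}+b\,\Phi^\top\bar{\mathbf v}.
$$

Matrix norms are operator norms.

**Lemma 4.** *For every $\varepsilon>0$ there are $m_0,C_0>0$ such that, for all $m\ge m_0$ and $\beta>0$, with probability at least $1-e^{-C_0m}$ the initialization satisfies*

$$
\max_l\|\bar W_{l,0}\|\le3,\qquad \|\bar{\mathbf v}_0\|\le3\beta^{-L/2},\qquad \|2^L\Phi_0^\top\Phi_0-D\|\le\varepsilon/2 .
$$

*Proof.* The first two inequalities are standard Gaussian norm bounds [13].

For the third, consider the Gram matrix of the features of the inputs $1$ and $-1$. In the first layer these features have disjoint supports, and their squared norms concentrate at $1/2$. Conditionally on layer $l$, each Gram entry of layer $l+1$ is an average of $m$ i.i.d. sub-exponential variables. Its mean is a continuous function of the Gram matrix of layer $l$.

For standard Gaussians $Z,Z'$ with correlation $\rho_l$, we have $\mathbb EZ_+^2=1/2$ and $\mathbb E[Z_+Z'_+]=\rho_{l+1}/2$ [11]. Bernstein's inequality and induction on $l$ finish the proof. ∎

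An *$(\varepsilon,\tau)$-sequence* is any sequence with

$$
\|\mathbf z_0-\mathbf z_{\rm b}\|\le\varepsilon,\qquad \mathbf z_{k+1}=\mathbf z_k-\tau(Dg_k+\mathbf e_k),\qquad g_k=\nabla F(\mathbf z_k),\quad \|\mathbf e_k\|\le\varepsilon\|g_k\| .\tag{12}
$$

**Proposition 2.** *Suppose that there are $\varepsilon,\tau_0,B>0$ such that every $(\varepsilon,\tau)$-sequence with $\tau\le\tau_0$ stays in an open set where $F$ is $C^1$ and satisfies*

$$
\tau\sum_{k\ge0}\|g_k\|\le B .\tag{13}
$$

*Then, in the lazy regime, the slopes generated by (1) form such a sequence.*

*Proof.* Work on the event of Lemma 4, with $\beta\ge1$ and $\eta_0=2^L\tau_0/R^\star$. Constants $C$ depend on the problem, $L$ and $B$, but not on $m$, $\beta$ or $\eta$. First, $\|\mathbf z_0-\mathbf z_{\rm b}\|\le C\beta^{-L/2}\le\varepsilon$ for large $\beta$.

Suppose inductively that $\mathbf z_0,\dots,\mathbf z_k$ satisfy (12) and that $\|\bar W_{l,n}\|\le4$ for all $l$ and $n\le k$. This segment extends to an $(\varepsilon,\tau)$-sequence by setting later errors to zero. Hence $\tau\sum_{n\le k}\|g_n\|\le B$.

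Since $\nabla_{\mathbf K}\mathcal J=(R^\star/b)\nabla F$, backpropagation gives, for $n\le k$,

$$
\bar{\mathbf v}_{n+1}-\bar{\mathbf v}_n=-\frac{2^L\tau}{b}\Phi_ng_n,\qquad \|\bar W_{l,n+1}-\bar W_{l,n}\|\le C\beta^{-L-1}\tau\,\|\bar{\mathbf v}_n\|\,\|g_n\| .
$$

Thus $\|\bar{\mathbf v}_n\|\le C$ and $\|\bar W_{l,n}-\bar W_{l,0}\|\le C\beta^{-L-1}\le1$ for $n\le k+1$, once $\beta$ is large.

On the set $\max_l\|\bar W_l\|\le4$, the matrix $\Phi$ is a $C$-Lipschitz function of the weights, whether or not activations change. Finally,

$$
\mathbf z_{k+1}-\mathbf z_k=-\tau\,2^L\Phi_k^\top\Phi_kg_k+b\,(\Phi_{k+1}-\Phi_k)^\top\bar{\mathbf v}_{k+1}.
$$

This is (12) with $\|\mathbf e_k\|\le(\varepsilon/2+C\beta^{-L-1})\|g_k\|$, which closes the induction for large $\beta$. ∎

It remains to study $(\varepsilon,\tau)$-sequences. The *flow* of a function $G$ will mean the solution of $\dot{\mathbf z}=-D\nabla G(\mathbf z)$ with $\mathbf z(0)=\mathbf z_{\rm b}$.

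We use the following consequence of Grönwall's inequality and call it *tracking*. Suppose that the flow of $F$ stays during $[0,T]$ in an open set where $\nabla F$ is locally Lipschitz. Then $\max_{k\tau\le T}\|\mathbf z_k-\mathbf z(k\tau)\|\to0$ as $\varepsilon,\tau\to0$, uniformly over $(\varepsilon,\tau)$-sequences.

**Lemma 5.** *Let $\mathcal C$ be compact, and assume one of the following:*

*(a) $F$ is $C^2$ near $\mathcal C$;*

*(b) $d_1,d_2$ are $C^1$ near $\mathcal C$, and $\mathbf z^\star$ is the only stationary point in $\mathcal C$.*

*For small $\varepsilon$ and $\tau$, every step (12) from $\mathbf z_k\in\mathcal C$ satisfies*

$$
F(\mathbf z_{k+1})\le F(\mathbf z_k)-\tfrac12\lambda\tau\|g_k\|^2,\tag{14}
$$

*and $\|\nabla F\|\le2\|g_k\|$ on the segment $[\mathbf z_k,\mathbf z_{k+1}]$. In case (b), also $cF\le\|\nabla F\|^2\le CF$ on $\mathcal C$ for some $c,C>0$.*

*Proof.* Take $\varepsilon\le\lambda/4$, so that the step has length at most $3\tau\|g_k\|$. Since $D\succeq\lambda I$, the first two claims follow if $\|\nabla F-g_k\|\le\lambda\|g_k\|/12$ on the segment. In case (a) this holds for small $\tau$.

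In case (b), differentiating the definition of $F$ gives

$$
\nabla F(\mathbf z)=2\operatorname{diag}\big(d_1(\mathbf z^\star),d_2(\mathbf z^\star)\big)(\mathbf z-\mathbf z^\star)+O(\|\mathbf z-\mathbf z^\star\|^2).
$$

Near $\mathbf z^\star$, both $F$ and $\|\nabla F\|^2$ are therefore comparable to $\|\mathbf z-\mathbf z^\star\|^2$. Also $\|\nabla F-g_k\|\le C(\tau+\|\mathbf z_k-\mathbf z^\star\|)\|g_k\|$ on the segment. This proves all claims in a small ball around $\mathbf z^\star$. On the rest of $\mathcal C$, both $F$ and $\|\nabla F\|$ are bounded away from zero, and uniform continuity of $\nabla F$ suffices. ∎

## V. PROOFS OF THEOREMS 2 AND 3

### A. Proof of Theorem 2

We first find a compact set $\mathcal C$ that satisfies Lemma 5(b) and contains every $(\varepsilon,\tau)$-sequence for small $\varepsilon$ and $\tau$.

*One hidden layer.* Here $D=I$. Fix $\bar\psi>\psi(z_{\rm b})$, let $\mathcal I$ be the compact interval $\{\psi\le\bar\psi\}$, and put $\mathcal C=\mathcal I^2\subset\mathcal B$. Lemma 2(i) and Proposition 1 give condition (b).

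If $\mathbf z\in\mathcal C$ and $z_i$ is an endpoint of $\mathcal I$, then $i$ maximizes $\psi(z_i)$, so $(z_i-z^\star)\partial_iF>0$ by (10). By compactness, this quantity has a positive lower bound when $\mathbf z\in\mathcal C$ and $z_i$ is within some distance $\zeta>0$ of an endpoint. For small $\varepsilon$, such a coordinate moves inward. For small $\tau$, every coordinate moves by less than $\zeta$. Hence $\mathcal C$ is invariant, and it contains a neighborhood of $\mathbf z_{\rm b}$.

*No noise.* We use the unconstrained case of [2, Theorem 1 and Lemmas 7–8]. It states that the finite-cost domain is open, that $d_1,d_2$ are $C^1$ on it, that the optimum is its only stationary point, and that the sublevel sets of the cost are compact. Thus $\mathcal C=\{F\le F(\mathbf z_{\rm b})+1\}$ satisfies (b), and it is invariant by (14).

In both cases, Lemma 5 gives $F(\mathbf z_k)\le(1-c\lambda\tau/2)^kF(\mathbf z_0)$ and $\|g_k\|^2\le CF(\mathbf z_k)$. Summing the geometric series gives (13), with $B$ independent of $\tau$. Proposition 2, identity (2) and the bound $d_i\ge\underline\sigma^2$ complete the proof. ∎

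**Remark 2.** For $L=1$, the proof also shows that stability is preserved under noise if $\psi(z_{\rm b})<\min\{\psi(-1),\psi(1)\}$, since we can then choose $\mathcal I\subset(-1,1)$. Theorem 3(ii) shows that this condition cannot simply be dropped.

### B. Proof of Theorem 3

The bound (13) was just established in both cases. By Proposition 2, it suffices to show that all $(\varepsilon,\tau)$-sequences leave $\mathcal S$ when $\varepsilon$ and $\tau$ are small.

*(i) Depth alone.* Take $a=0$, $b=q=r=1$, $\gamma=1/4$ and $K_0=0.9$, so that $z^\star=0$. Let $x_0=-1$ with probability $p$, and $x_0=1$ otherwise. On $(0,2)^2$,

$$
F=(1-p)\psi(z_1)+p\,\psi(z_2).
$$

For $p=0$, the flow conserves $z_2+\rho z_1$ and sends $z_1$ to $0$. Hence $z_2\to0.9(1+\rho)\in(1.18,1.8)$, and $z_2>1.1$ at some finite time. This persists for small $p>0$, and tracking gives an iterate with $z_2>1$.

*(ii) Noise alone.* Here and in Section VI we use the initial law

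$$
x_0=X\ \text{ with probability }N/X^2,\qquad x_0=-\ell\ \text{ otherwise},\tag{15}
$$

where $N,\ell>0$ and $X>\sqrt N$. It satisfies Assumption 2. As $X\to\infty$, Lemma 2 gives

$$
F=(1-N/X^2)V_{-\ell}+NX^{-2}V_X\ \longrightarrow\ F_N:=V_{-\ell}+NH\tag{16}
$$

in $C^1$ on compact subsets of $\mathcal B$. For the noise (6), this also holds on compact subsets of $\mathcal Q$.

Take $\gamma=1/4$, $\xi_t\sim\mathcal N(0,1)$, $z_{\rm b}=1/2$, $\ell=1$, and for the moment $z^\star=1$. At $\mathbf z=(1,1/2)$ we have $\partial_1V_{-1}=\frac14\partial_1d_2$. This is negative by (7): we have $y_t\ge0$ for all $t$, and $y_2=x_1$ on the event $\{x_1>0>x_2\}$, which has positive probability.

Choose $c>0$ and $\zeta\in(0,1/4)$ such that $-\partial_1V_{-1}>c$ on $[1-\zeta,1]\times[\frac12-\zeta,\frac12+\zeta]$. Let $\mathcal R'=[\frac14,1]\times[\frac12-\zeta,\frac12+\zeta]$, and let $|\partial_2V_{-1}|<C$ on $\mathcal R'$. Fix $\zeta'\in(0,\zeta)$ with $C\zeta'(1+1/c)<\zeta/2$.

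On $\mathcal R'$ we have $H=\psi(z_1)$, and $\psi'(z_1)<0$ for $z_1<1$. So for large $N$, on $\mathcal R'$,

$$
|\partial_2F_N|<C,\qquad -\partial_1F_N>c,\qquad -\partial_1F_N>1/\zeta'\ \text{ where }z_1\le1-\zeta' .
$$

These strict inequalities persist for some $z^\star<1$, and then for $F$ with $X$ large. For small $\varepsilon$, the same bounds hold for the components of $(\mathbf z_{k+1}-\mathbf z_k)/\tau$.

While the sequence remains in $\mathcal R'$, its first coordinate increases, and it needs time $k\tau\le\zeta'(1+1/c)+2\tau$ to exceed $1$. In that time the second coordinate moves by less than $\zeta/2+2C\tau$. For small $\varepsilon$ and $\tau$, the sequence therefore leaves $\mathcal R'$ with $z_1>1$. Formula (4) realizes the example. ∎

## VI. CONSTRUCTION AND PROOF OF THEOREM 1

We use the noise (6) and the initial law (15). The rare large initial state dominates early training. It pulls $z_1$ to $z^\star\approx1$, and the off-diagonal entry of $D$ drags $z_2$ slightly below $-1$. Between its rare jumps, the noise acts as a constant drift. We place the common initial state $-\ell$ at the equilibrium that this drift has under the slope $z_2$ just reached. That equilibrium is repelling, so changing $z_2$ in either direction starts a costly oscillation.

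Fix $L\ge2$ and $h\in(0,1/200]$, and let $\Omega=(-1,1)^2\cup\mathcal Q\subset\mathcal S$. The parameters are chosen in the order

$$
z_{\rm b}\ \to\ (\gamma,\ell)\ \to\ (z^\star,p)\ \to\ N\ \to\ X\ \to\ P .
$$

**Lemma 6 (Leaving the box).** *There is $z_{\rm b}\in(-1,0)$ with the following property. For all $\gamma<1$ and $z^\star\le1$ sufficiently close to $1$, the flow of $H$ stays in $\Omega$ and converges to a point $(z^\star,-M_\infty(\gamma,z^\star))$. The function $M_\infty$ is continuous and tends to $1+h$ as $(\gamma,z^\star)\to(1,1)$.*

*Proof.* First take $\gamma=z^\star=1$. Write $\mathbf z=(-A,-M)$, and start from $A=M=A_0\in(0,1)$. For $A,M>0$ with $AM<1$, (5) gives

$$
H=\frac{(1+A)^2+A^2(1+M)^2}{1-A^2M^2},
$$

$$
\partial_AH=\frac{2\,[(1+AM)^2+2A(1+M^2)]}{(1-A^2M^2)^2},\qquad \partial_MH=\frac{2A^2[(1+AM)^2+2M(1+A^2)]}{(1-A^2M^2)^2}.
$$

For $A\le1$ we have $M(1+A^2)\le1+M^2$, so $w:=\partial_MH/\partial_AH\in[0,A]$. Along the flow, therefore, $\dot A=-(1-\rho w)\partial_AH\le-2\lambda$, and

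$$
-\rho\le\frac{dM}{dA}=\frac{w-\rho}{1-\rho w}\le G(A):=\frac{A-0.3}{1-0.3A}.
$$

The upper bound holds because the middle fraction increases in $w$, decreases in $\rho$, and $\rho\ge1/\pi>0.3$.

The function $G$ is convex, so the trapezoid rule overestimates its integral:

$$
\int_0^1G\le\frac14\Big(-\frac3{10}+\frac8{17}+1\Big)<0.293 .
$$

Since $G$ is increasing, $\int_0^AG$ is convex in $A$. It is therefore less than $0.293$ for all $A\in[0,1]$.

The slope bounds give $A\le M\le(1+\rho)A_0$. Since $H$ decreases, $AM$ stays away from $1$. Thus the flow reaches $A=0$ transversally, in finite time, at some value $M=M_\times(A_0)>0$. This value is continuous in $A_0$, and

$$
A_0-0.293\le M_\times(A_0)\le2A_0 .
$$

Because $0<1+h-\rho<0.69$, there is $A_0\in(0,1)$ with $M_\times(A_0)=1+h-\rho$. Set $z_{\rm b}=-A_0$. Up to the crossing we have $M\le M_\times+0.293<1$, so this part of the trajectory lies in $(-1,1)^2$.

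For $(\gamma,z^\star)$ near $(1,1)$, the flow still stays in $(-1,1)^2$ until it crosses $z_1=0$, and $M_\times$ depends continuously on $(\gamma,z^\star)$. Afterwards $H=\psi(z_1)$. So $z_1$ increases to $z^\star$ while $z_2+\rho z_1$ is conserved, and the flow lies in $\mathcal Q$. Hence $M_\infty=M_\times+\rho z^\star$. ∎

**Lemma 7 (The well).** *Let $|M_1-1-h|\le h/2$, $\ell=1/(1+M_1)$ and $h^2\ge75(1-\gamma)$. For $M\in[1,1+2h]$, define*

$$
x_0=-\ell,\qquad x_{t+1}=(x_t)_++M(x_t)_--1,\qquad U(M)=(1+M)^2\sum_{t\ge0}\gamma^t(x_t)_-^2 .
$$

*Then $\min\{U(1),U(1+2h)\}\ge U(M_1)+1$.*

*Proof.* Put $s_t=x_{t+1}-x_t=(1+M)(x_t)_--1$. Then

$$
U(M)=\sum_{t\ge0}\gamma^t(1+s_t)^2,\qquad s_0=\frac{M-M_1}{1+M_1}.
$$

For $M=M_1$ the state is constant, so $U(M_1)=1/(1-\gamma)$.

Let $M\in\{1,1+2h\}$, so that $h/5\le|s_0|\le0.8$. The interval $[-1,M-1]$ is invariant. For $t\ge1$ there are three cases:

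- If $x_t\ge0$, then $s_t=-1$.
- If $x_t<0\le x_{t-1}$, then $x_t\le M-2\le-0.9$, so $s_t\ge0.8$.
- If $x_t<0$ and $x_{t-1}<0$, then $s_t=-Ms_{t-1}$.

By induction, $|s_t|\ge|s_0|$ for all $t$. Summation by parts gives

$$
\sum_{t\ge0}\gamma^ts_t=\ell+(1-\gamma)\sum_{t\ge0}\gamma^tx_{t+1}\ge-1 .
$$

Therefore $U(M)\ge(1+h^2/25)/(1-\gamma)-2\ge U(M_1)+1$. ∎

### A. Proof of Theorem 1

*Step 1: the well under zero-mean noise.* Take $z_{\rm b}$ from Lemma 6. Fix $\gamma<1$ so close to $1$ that Lemma 6 applies and Lemma 7 holds with $M_1=M_\infty(\gamma,1)$. This also fixes $\ell$. Write $V=V_{-\ell}$ for the noise (6).

At $\mathbf z=(z^\star,-M)$ we have $V=(z^\star+M)^2d_2$. Let $z^\star\uparrow1$, $p\downarrow0$ and $M\to M'\in[1,1+2h]$. Each $x_t$ converges in probability to the corresponding state in Lemma 7. Also $(x_{t+1})_-\le(\xi_t)_-\le1+|Z_t|$. By dominated convergence, $V(z^\star,-M)\to U(M')$.

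We can therefore fix $z^\star<1$ and $p>0$ such that $M_\infty(\gamma,z^\star)\in(1,1+2h)$ and

$$
\min\{V(z^\star,-1),\,V(z^\star,-1-2h)\}>V^\circ+\tfrac34 .
$$

Here $\mathbf z^\circ=(z^\star,-M_\infty(\gamma,z^\star))$ and $V^\circ=V(\mathbf z^\circ)$.

By continuity, there is $\zeta>0$ such that

$$
\mathcal R=[z^\star-\zeta,z^\star+\zeta]\times[-1-2h,-1]\subset\mathcal Q
$$

and $V>V^\circ+\frac34$ on the two horizontal sides of $\mathcal R$. On the vertical sides, $F_N\ge N\psi(z^\star\pm\zeta)$. So for all large $N$,

$$
F_N>V^\circ+\tfrac34\quad\text{on }\partial\mathcal R .\tag{17}
$$

*Step 2: the flow enters the well.* Choose $\zeta'>0$ such that the ball of radius $5\zeta'$ around $\mathbf z^\circ$ lies in the interior of $\mathcal R$, and $V<V^\circ+\frac18$ on that ball.

Up to a change of time, the flow of $F_N$ is that of $H+V/N$. By Lemma 6 and continuous dependence, for large $N$ it stays in $\Omega$ until it comes within $\zeta'$ of $\mathbf z^\circ$. Restart the clock there. Inside $\mathcal R$,

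$$
\dot z_1=-\psi'(z_1)+O(1/N),\qquad \frac{d}{dt}(z_2+\rho z_1)=O(1/N),
$$

and $(z_1-z^\star)\psi'(z_1)\ge c(z_1-z^\star)^2$. The constants here do not depend on $N$.

For $0\le t\le\sqrt N$ it follows that $|z_1-z^\star|\le\zeta'e^{-ct}+O(1/N)$, while $z_2+\rho z_1$ changes by $O(N^{-1/2})$. So the flow stays in the ball of radius $5\zeta'$. At $t=\sqrt N$ we have $N\psi(z_1)=O(1/N)$.

Fix $N$ large. Then (17) holds, and the flow of $F_N$ reaches an interior point of $\mathcal R$ with $F_N<V^\circ+\frac14$, in finite time and without leaving $\Omega$.

*Step 3: the iterates stay in the well.* The convergence (16) holds in $C^1$ on compact subsets of $\Omega$. We can thus fix $X$ so large that (17) and the conclusion of Step 2 hold with $F$ in place of $F_N$. By Lemma 2(ii), $F$ is analytic on $\mathcal S$.

The set

$$
\mathcal C=\{\mathbf z\in\mathcal R:F(\mathbf z)\le V^\circ+\tfrac12\}
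$$

is compact and has positive distance from $\partial\mathcal R$. By tracking, for small $\varepsilon$ and $\tau$, every $(\varepsilon,\tau)$-sequence enters $\mathcal C$ within a bounded time $k\tau$. Until then it stays in a fixed compact subset of $\Omega\setminus\{\mathbf z^\star\}$.

For small $\tau$, a step from $\mathcal C$ stays in $\mathcal R$. By Lemma 5(a), it does not increase $F$. Hence the sequence remains in $\mathcal C$ forever. In particular, every iterate lies in $\mathcal S$, and

$$
F(\mathbf z_k)\ge F_{\min}>0\quad\text{for all }k,\tag{18}
$$

with $F_{\min}$ independent of the sequence.

*Step 4: uniformly finite length.* It remains to verify (13). We adapt the classical length argument for analytic functions [14], [15]. Łojasiewicz's inequality states that each point $\mathbf z'$ near which $F$ is analytic has a neighborhood on which $\|\nabla F\|\ge c|F-F(\mathbf z')|^{\vartheta}$, for some $c>0$ and $\vartheta\in(0,1)$.

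Cover $\mathcal C$ by finitely many such neighborhoods, with common constants $c$ and $\vartheta$. Let $f_1,\dots,f_n$ be the values of $F$ at their centers, and set

$$
\Psi(f)=\int_0^f\sum_{j=1}^n|s-f_j|^{-\vartheta}\,ds<\infty .
$$

Then $\Psi'(F(\mathbf z))\,\|\nabla F(\mathbf z)\|\ge c$ for all $\mathbf z\in\mathcal C$ with $F(\mathbf z)\notin\{f_1,\dots,f_n\}$.

Let $\mathbf z_k\in\mathcal C$ with $g_k\ne0$. Each $f\in[F(\mathbf z_{k+1}),F(\mathbf z_k)]$ is attained at a point of the segment $[\mathbf z_k,\mathbf z_{k+1}]$. That point lies in $\mathcal C$, and its gradient has norm at most $2\|g_k\|$ by Lemma 5. So $\Psi'(f)\ge c/(2\|g_k\|)$ for almost every such $f$. By (14),

$$
\Psi(F(\mathbf z_k))-\Psi(F(\mathbf z_{k+1}))\ge\tfrac14c\lambda\,\tau\|g_k\| .
$$

This also holds when $g_k=0$. Telescoping bounds the contribution to (13) after entry into $\mathcal C$ by $4\Psi(V^\circ+\frac12)/(c\lambda)$. The earlier contribution is bounded by Step 3. Thus (13) holds uniformly. It follows that $\mathbf z_k$ converges and $g_k\to0$, so the limit is stationary.

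*Step 5: the cost ratio.* Realize the problem by (4). The parameter $P$ affects neither $F$ nor $\Gamma$, and $R^\star\ge1$. By (2) and (18),

$$
\frac{\mathcal J}{\mathcal J^\star}\ge\frac{F_{\min}}{P\,\Gamma}\ge\Lambda
$$

along every such sequence, once $P$ is small. Proposition 2 transfers all three conclusions to the network. ∎

**Corollary 1 (The box cannot be enlarged).** *For every $h>0$ there is a problem satisfying Assumptions 1–3 whose cost has a stabilizing, non-global local minimizer with $\max_i|z_i|\le1+2h$. Hence there is no factor $\kappa>1$ such that $\mathbf z^\star$ is the only stationary point in $\kappa\mathcal B$ for all such problems.*

*Proof.* We may assume $h\le1/200$. By Step 3, the minimum of $F$ over $\mathcal R$ is attained in the interior. It is positive because $\mathbf z^\star\notin\mathcal R$. Finally, $[-1,1]^2\subset\mathcal B$. ∎

## VII. CONCLUSIONS

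We examined how far the two guarantees of [1] extend in depth and under process noise, for lazy initialization and small exact gradient steps. Stability throughout training can fail under either extension. Geometric convergence survives each one separately and can fail when they are combined. Extra layers add no policies in the scalar setting, so the difference between success and failure on the problem of Theorem 1 comes entirely from the induced preconditioner. It remains open whether such a trap can be reached under Gaussian or other symmetric noise, and what happens to deep networks outside the lazy regime.
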